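\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\hat{\widehat}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cD}{\mathcal D}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\pto}{\xrightarrow{p}}

\begin{document}

\title{A Short Proof of Asymptotic Normality for Treatment Effect Estimators
under Covariate-Adaptive Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimization and other covariate-adaptive randomization methods make the
treatment assignments in a clinical trial dependent. Ye, Yi and Shao showed that
three stratified estimators of the average treatment effect nevertheless have
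normal limits that are the same for all such methods. Existing proofs of results
of this kind use a conditional Lindeberg theorem or a coupling with partial sum
processes. We give a short proof that needs only the central limit theorem and
the law of large numbers for independent and identically distributed data. Each
combination of stratum and treatment is standardized by its own sample size. A
single conditional expectation then gives the joint limit of all the sample
moments involved, and a single exact identity covers all three estimators. The
theorem is obtained in full, and two of its assumptions are not used.
\end{abstract}

\section{Introduction}

Suppose that patients enter a clinical trial one at a time and are to be divided
among $k\geq 2$ treatments in positive proportions $\pi_1,\ldots,\pi_k$. To keep
the arms comparable, investigators often let each assignment depend on a
discrete baseline covariate $Z$ and on the earlier assignments. Stratified
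permuted blocks \citep{Zelen1974} and minimization \citep{Taves1974,Pocock1975}
are familiar examples. The observed responses are then dependent, and under
minimization the dependence extends across strata. Theorem 1 of \citet{Ye2020}
shows that three stratified estimators, two of them adjusted for further
covariates, are unaffected by this in the limit. Each is asymptotically normal,
with a variance that does not depend on the randomization method.

Two lines of proof are in common use. The first is due to
\citet{Bugni2018,Bugni2019}, whose second paper covers the unadjusted estimator.
They sort the patients by stratum and treatment, couple the sorted data with
auxiliary independent sequences, and apply weak convergence of partial sum
processes at random time points. This route is followed by \citet{Wang2023},
\citet{Rafi2023} and \citet{Kim2026}, among others. The second is that of
\citet{Ye2020}. They condition on all strata and assignments, verify Lindeberg's
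condition for the resulting triangular array, prove a separate conditional law
of large numbers for the regression slopes, and expand each estimator in turn.
\citet{Ye2023} treat a whole class of adjusted estimators at once, by a
decomposition into four terms and again a conditional Lindeberg theorem.

In this article we show that neither partial sum processes nor triangular arrays
are needed. Call the patients who share a stratum and a treatment a \emph{cell}.
Given the strata and assignments, the cells are independent ordinary random
samples. If a statistic is computed from one cell and standardized by that
cell's own size, then its conditional distribution is a term of one fixed
convergent sequence, and the randomization only selects the index of the term.
This observation and one algebraic identity prove the theorem.

The ingredients have precedents. The conditioning, and the term $V_n$ below, are
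those of \citet{Ye2020}. The conditional independence of cells also underlies
the coupling of \citet{Bugni2019}, whose Remark 3.1 reduces the unadjusted
estimator to a joint limit of stratum frequencies and within-stratum contrasts.
The use of arbitrary slopes to handle several estimators together is taken from
\citet{Ye2023}. Limit theorems with an independent random index go back to
\citet{Robbins1948} and \citet{Dobrushin1955}, and joining two terms through a
conditional characteristic function is a standard step, used recently by
\citet{Zhang2026}. Results for fixed sample sizes are carried over to adaptive
allocation by \citet{Melfi2000} and to random group membership by
\citet{Shin2026}. Our contribution is to arrange these ideas so that the
classical limit theorems suffice.

\section{Preliminaries}

Patient $i$ has a record $R_i=(Y_i^{(1)},\ldots,Y_i^{(k)},W_i)$, consisting of
$k$ potential responses and a vector of baseline covariates. The stratum $Z_i$
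used in randomization and the vector $X_i$ used in adjustment are functions of
$W_i$. The assigned treatment is $I_i\in\{1,\ldots,k\}$, and the observed
response is $Y_i=Y_i^{(I_i)}$. For two fixed treatments $t\neq s$, the parameter
of interest is
\[
\theta=E(Y^{(t)}-Y^{(s)}).
\]
Cell $(a,z)$ is the set $C_a(z)=\{i\leq n: I_i=a,\ Z_i=z\}$. Its size is
$n_a(z)$, and $n(z)=\sum_a n_a(z)$. Put $\hat p(z)=n(z)/n$ and
$\hat\pi_a(z)=n_a(z)/n(z)$. We write $\pto$ and $\dto$ for convergence in
probability and in distribution, and work under three conditions.

\begin{description}
\item[(C1)] $R_1,\ldots,R_n$ are independent copies of
$R=(Y^{(1)},\ldots,Y^{(k)},W)$, and each $Y^{(a)}$ is square integrable. The
stratum $Z$ takes values in a finite set $\cZ$, with $p(z)=\pr(Z=z)>0$ for
$z\in\cZ$.
\item[(C2)] Given $(Z_1,\ldots,Z_n)$, the assignments $(I_1,\ldots,I_n)$ are
independent of $(R_1,\ldots,R_n)$.
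\item[(C3)] $\hat\pi_a(z)\pto\pi_a>0$ as $n\to\infty$, for every $a$ and $z$.
\end{description}

These are the conditions of \citet{Ye2020}, with levels of probability zero
discarded and without their requirement that
$\pr(I_i=a\mid Z_1,\ldots,Z_n)=\pi_a$. No rate is required in (C3). For the
convergence of allocation proportions under particular methods, including
minimization, see \citet{Baldi2015}.

\section{Inference on Average Treatment Effect}

Let $\bar Y_a(z)$ and $\bar X_a(z)$ be the sample means in cell $(a,z)$, and let
$\bar X(z)$ be the sample mean in the whole stratum $z$. Given slopes
$\hat b=\{\hat b_a(z)\}$, define
\begin{equation}\label{eq:class}
\hat\theta(\hat b)=\sum_{z\in\cZ}\hat p(z)\sum_{a=1}^k c_a
\left[\bar Y_a(z)-\{\bar X_a(z)-\bar X(z)\}^T\hat b_a(z)\right],
\end{equation}
where $c_t=1$, $c_s=-1$, and $c_a=0$ for the other treatments. Within cell
$(a,z)$, let $\hat\Sigma_a(z)$ be the sample covariance matrix of the $X_i$ and
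$\hat\gamma_a(z)$ the sample covariance of the $X_i$ with the $Y_i$, both with
divisor $n_a(z)$. The separate and pooled least squares slopes are
\begin{equation}\label{eq:slopes}
\hat\beta_a(z)=\hat\Sigma_a(z)^{-1}\hat\gamma_a(z),\qquad
\hat\beta(z)=\Big\{\sum_{a=1}^k\hat\pi_a(z)\hat\Sigma_a(z)\Big\}^{-1}
\sum_{a=1}^k\hat\pi_a(z)\hat\gamma_a(z).
\end{equation}
The estimators $\hat\theta$, $\hat\theta_A$ and $\hat\theta_B$ of \citet{Ye2020}
are (\ref{eq:class}) with $\hat b_a(z)$ equal to $0$, $\hat\beta_a(z)$ and
$\hat\beta(z)$, respectively. A quantity left undefined by an empty cell or a
singular matrix may be given any value, since the proof shows that this happens
with probability tending to zero.

\begin{theorem}[\citealp{Ye2020}]\label{thm:main}
Let (C1)--(C3) hold, let $X$ be square integrable, and let
$\Sigma(z)=\var(X\mid Z=z)$ be positive definite for each $z\in\cZ$. Then
\begin{align*}
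\sqrt n(\hat\theta-\theta)&\dto N(0,\sigma_U^2+\sigma_V^2),\\
\sqrt n(\hat\theta_A-\theta)&\dto N(0,\sigma_A^2+\sigma_V^2),\\
\sqrt n(\hat\theta_B-\theta)&\dto N(0,\sigma_B^2+\sigma_V^2).
\end{align*}
Here, with $\beta_a(z)=\Sigma(z)^{-1}\cov(X,Y^{(a)}\mid Z=z)$ and
$\beta(z)=\sum_{a=1}^k\pi_a\beta_a(z)$,
\begin{align*}
\sigma_U^2&=\sum_{a=t,s}\pi_a^{-1}E\{\var(Y^{(a)}\mid Z)\},\\
\sigma_A^2&=\sum_{a=t,s}\pi_a^{-1}E[\var\{Y^{(a)}-X^T\beta_a(Z)\mid Z\}]\\
&\qquad+E[\{\beta_t(Z)-\beta_s(Z)\}^T\Sigma(Z)\{\beta_t(Z)-\beta_s(Z)\}],\\
\sigma_B^2&=\sum_{a=t,s}\pi_a^{-1}E[\var\{Y^{(a)}-X^T\beta(Z)\mid Z\}],\\
\sigma_V^2&=\var\{E(Y^{(t)}-Y^{(s)}\mid Z)\}.
\end{align*}
\end{theorem}

The original statement also asks for second moments of the products $XY^{(a)}$.
As in \citet{Ye2023}, they are not needed. Any of the four variances may be
zero.

The complete proof is in the Supplementary Material below. Its probabilistic
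part is Lemma \ref{lem:cell}: statistics that converge in distribution under
ordinary random sampling keep their limits when computed in the cells, and
become independent of each other and of any convergent statistic of the strata
and assignments. Its algebraic part is identity (\ref{eq:identity}), which
expresses the error of (\ref{eq:class}) through standardized cell means, with no
remainder.

One application of the lemma replaces three steps in the argument of
\citet{Ye2020}: the conditional central limit theorem with its covariance and
Lindeberg calculations, the conditional law of large numbers, and the
combination of the separate limits. For the last step their preprint appeals to
zero correlation, which by itself does not give joint normality; the lemma gives
independence in the limit. The invariance of the limit is also easy to see from
the identity. Once the cells are large, the randomization method matters only
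through the numbers $\hat\pi_a(z)$ in the coefficients.

For completeness we record the efficiency comparison in Theorem 2 of
\citet{Ye2020}, written as sums of squares. For a vector-valued function $w$ on
$\cZ$, let $\|w\|^2=E\{w(Z)^T\Sigma(Z)w(Z)\}$.

\begin{theorem}\label{thm:eff}
In the setting of Theorem \ref{thm:main}, put
$\beta_*=(\pi_s\beta_t+\pi_t\beta_s)/(\pi_t+\pi_s)$ and
$\kappa=(\pi_t+\pi_s)^{-1}-1\geq0$. Then
\begin{align*}
\sigma_U^2-\sigma_A^2&=(\pi_t^{-1}+\pi_s^{-1})\|\beta_*\|^2
+\kappa\|\beta_t-\beta_s\|^2,\\
\sigma_B^2-\sigma_A^2&=(\pi_t^{-1}+\pi_s^{-1})\|\beta_*-\beta\|^2
+\kappa\|\beta_t-\beta_s\|^2.
\end{align*}
\end{theorem}

Both differences are thus nonnegative. The first vanishes exactly when
$\beta_*=0$ and $\kappa(\beta_t-\beta_s)=0$, and the second exactly when
$\beta_*=\beta$ and $\kappa(\beta_t-\beta_s)=0$.

The variance estimators of \citet{Ye2020} are obtained by substitution in
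Theorem \ref{thm:main}. One replaces $p$ by $\hat p$, the slopes by
(\ref{eq:slopes}), the conditional means and variances involving $Y^{(a)}$ by
their sample versions in cell $(a,z)$, and $\Sigma(z)$ by its sample version in
stratum $z$. Their consistency follows from the same application of the lemma.

\section{Discussions}

The proof uses nothing special about the contrast $(c_1,\ldots,c_k)$. With
$\sum_a c_a\mu_a$ and $\sum_a c_a\hat b_a$ in place of $\mu_t-\mu_s$ and
$\hat b_t-\hat b_s$ below, it applies to any linear combination of the $k$
response means. The Cram\'er--Wold device then gives joint normality over all
arms, a result of the kind studied by \citet{Ye2023}. The limits in (C3) may also
be positive numbers that depend on $z$, as in \citet{Bugni2019}, in which case
$\pi_a$ becomes $\pi_a(z)$ in (\ref{eq:variance}).

Like the original theorem, the argument requires a fixed number of strata. It
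also relies on (C2), so it does not cover designs in which assignments depend on
earlier responses.

\clearpage
\begin{center}
{\LARGE\bf Supplementary Material}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{Technical Proofs}

\subsection*{Proof of Theorem \ref{thm:main}}

Let $\cD=(Z_1,\ldots,Z_n,I_1,\ldots,I_n)$, and let $P_z$ be the distribution of
$R$ given $Z=z$. Since $\hat p(z)\pto p(z)$, condition (C3) gives
$n_a(z)/n\pto\pi_ap(z)>0$. In particular, every cell size tends to infinity in
probability.

\begin{lemma}\label{lem:cell}
Assume (C1)--(C3). For each cell $j=(a,z)$ and each $m\geq0$, let $T_{j,m}$ be a
vector-valued statistic of $m$ records, and suppose that $T_{j,m}\dto L_j$ as
$m\to\infty$ when the records are drawn independently from $P_z$. Let $T_j$ be
$T_{j,n_a(z)}$ evaluated at $(R_i:i\in C_a(z))$. If $V_n$ is a real function of
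$\cD$ and $V_n\dto V$, then
\[
(V_n,(T_j)_j)\dto(V,(L_j)_j),
\]
where $V$ and the $L_j$ are taken to be mutually independent.
\end{lemma}

\begin{proof}
By (C1), the distribution of $(R_1,\ldots,R_n)$ given $(Z_1,\ldots,Z_n)$ is
$P_{Z_1}\otimes\cdots\otimes P_{Z_n}$. By (C2), this is also its distribution
given $\cD$. The cells are disjoint and determined by $\cD$. Given $\cD$, they
are therefore independent, and cell $j=(a,z)$ is a random sample of size
$N_j=n_a(z)$ from $P_z$.

Fix a number $v$ and vectors $u_j$. Let $\phi_j(m)=E\exp(\ii u_j^TT_{j,m})$
under independent sampling from $P_z$, and let $\phi_j=E\exp(\ii u_j^TL_j)$.
Conditioning on $\cD$ gives
\begin{equation}\label{eq:cf}
E\exp\Big(\ii vV_n+\ii\sum_j u_j^TT_j\Big)
=E\Big\{e^{\ii vV_n}\prod_j\phi_j(N_j)\Big\}.
\end{equation}
The nonrandom sequence $\phi_j(m)$ tends to $\phi_j$, and $N_j\pto\infty$, so
$\phi_j(N_j)\pto\phi_j$. There are finitely many factors, each of modulus at
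most one, so $E|\prod_j\phi_j(N_j)-\prod_j\phi_j|\to0$. Hence (\ref{eq:cf})
equals $E(e^{\ii vV_n})\prod_j\phi_j+o(1)$, which tends to
$E(e^{\ii vV})\prod_j\phi_j$. L\'evy's continuity theorem gives the result.
\end{proof}

\noindent{\bf Limits of the cell moments}: Put $\mu_a(z)=E(Y^{(a)}\mid Z=z)$ and
$\nu(z)=E(X\mid Z=z)$, and define
\[
V_n=\frac1{\sqrt n}\sum_{i=1}^n\{\mu_t(Z_i)-\mu_s(Z_i)-\theta\},\qquad
G_a(z)=\sqrt{n_a(z)}
\begin{pmatrix}\bar Y_a(z)-\mu_a(z)\\ \bar X_a(z)-\nu(z)\end{pmatrix}.
\]
Let $\Gamma_a(z)$ be the covariance matrix of $(Y^{(a)},X^T)^T$ under $P_z$, and
let $\hat\Gamma_a(z)$ be its sample version in cell $(a,z)$, with divisor
$n_a(z)$. Apply Lemma \ref{lem:cell} to $V_n$ and
$T_j=(G_a(z),\hat\Gamma_a(z))$, with $T_{j,0}=0$. Its hypotheses hold by the
ordinary central limit theorem and law of large numbers. We obtain
\begin{equation}\label{eq:joint}
V_n\dto N(0,\sigma_V^2),\qquad G_a(z)\dto N(0,\Gamma_a(z)),\qquad
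\hat\Gamma_a(z)\pto\Gamma_a(z),
\end{equation}
jointly over all cells, with mutually independent normal limits. Now
$\hat\Sigma_a(z)$ and $\hat\gamma_a(z)$ are blocks of $\hat\Gamma_a(z)$, with
limits $\Sigma(z)$ and $\Sigma(z)\beta_a(z)$. So the inverses in
(\ref{eq:slopes}) exist with probability tending to one,
$\hat\beta_a(z)\pto\beta_a(z)$, and $\hat\beta(z)\pto\beta(z)$. For each of the
three estimators, then, $\hat b_a(z)$ has a nonrandom limit $b_a(z)$ in
probability.

\medskip
\noindent{\bf Asymptotics for $\hat\theta$, $\hat\theta_A$ and $\hat\theta_B$}:
We drop the argument $z$ and write $\hat d=\hat b_t-\hat b_s$ and $d=b_t-b_s$.
With probability tending to one no cell is empty, and then
$\bar X-\nu=\sum_a\hat\pi_a(\bar X_a-\nu)$. The inner sum in (\ref{eq:class})
therefore equals
\[
\mu_t-\mu_s+\sum_{a=1}^k\left\{c_a(\bar Y_a-\mu_a)
+(\hat\pi_a\hat d-c_a\hat b_a)^T(\bar X_a-\nu)\right\}.
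\]
Multiply by $\sqrt n\,\hat p$, sum over $z$, and subtract $\sqrt n\,\theta$.
Since $n_a=n\hat p\hat\pi_a$, we get the exact identity
\begin{equation}\label{eq:identity}
\sqrt n\{\hat\theta(\hat b)-\theta\}
=V_n+\sum_{z\in\cZ}\sum_{a=1}^k\Big(\frac{\hat p}{\hat\pi_a}\Big)^{1/2}
\begin{pmatrix}c_a\\ \hat\pi_a\hat d-c_a\hat b_a\end{pmatrix}^{\!T}G_a .
\end{equation}
The coefficients of the $G_a$ converge in probability to constants. By
(\ref{eq:joint}) and Slutsky's theorem, (\ref{eq:identity}) converges in
distribution to $N(0,\sigma^2(b)+\sigma_V^2)$, where
\begin{equation}\label{eq:variance}
\sigma^2(b)=\sum_{z\in\cZ}\sum_{a=1}^k\frac{p(z)}{\pi_a}\,
\var\left\{c_a(Y^{(a)}-X^Tb_a)+\pi_aX^Td\mid Z=z\right\}.
\end{equation}
For $\hat\theta$ we have $b_a=0$, and for $\hat\theta_B$ we have $b_a=\beta$. In
both cases $d=0$, and (\ref{eq:variance}) reads $\sigma_U^2$ and $\sigma_B^2$,
respectively. For $\hat\theta_A$ we have $b_a=\beta_a$, and
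$Y^{(a)}-X^T\beta_a$ is uncorrelated with $X$ under $P_z$ by the definition of
$\beta_a$. The $(a,z)$ term of (\ref{eq:variance}) is then
\[
p(z)\left\{c_a^2\pi_a^{-1}\var(Y^{(a)}-X^T\beta_a\mid Z=z)
+\pi_a\,d^T\Sigma\,d\right\}.
\]
As $\sum_a\pi_a=1$ and $d=\beta_t-\beta_s$, these terms add up to $\sigma_A^2$.
\qed

\subsection*{Proof of Theorem \ref{thm:eff}}

For any vector-valued function $b$ on $\cZ$, the same orthogonality gives
\[
E[\var\{Y^{(a)}-X^Tb(Z)\mid Z\}]
=E[\var\{Y^{(a)}-X^T\beta_a(Z)\mid Z\}]+\|\beta_a-b\|^2.
\]
Thus $\sigma_U^2-\sigma_A^2$ and $\sigma_B^2-\sigma_A^2$ are the values at $b=0$
and $b=\beta$ of
\[
\pi_t^{-1}\|\beta_t-b\|^2+\pi_s^{-1}\|\beta_s-b\|^2-\|\beta_t-\beta_s\|^2.
\]
Completing the square in $b$ turns this into
$(\pi_t^{-1}+\pi_s^{-1})\|\beta_*-b\|^2+\kappa\|\beta_t-\beta_s\|^2$. \qed

\subsection*{Proof of the Consistency of Variance Estimators}

By (\ref{eq:joint}) and $n_a\pto\infty$, we have $\bar Y_a\pto\mu_a$ and
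$\bar X_a\pto\nu$ in each stratum. The sample variance of the
$Y_i-X_i^T\hat b_a$ in cell $(a,z)$ and the sample covariance matrix of the
$X_i$ in stratum $z$ are, up to factors that tend to one in probability,
\[
(1,-\hat b_a^T)\,\hat\Gamma_a\,(1,-\hat b_a^T)^T
\qquad\text{and}\qquad
\sum_{a=1}^k\hat\pi_a\left\{\hat\Sigma_a
+(\bar X_a-\bar X)(\bar X_a-\bar X)^T\right\}.
\]
They converge in probability to $\var(Y^{(a)}-X^Tb_a\mid Z=z)$ and $\Sigma(z)$.
Every quantity substituted into $\sigma_U^2$, $\sigma_A^2$, $\sigma_B^2$ and
$\sigma_V^2$ is therefore consistent, and so are the four variance estimators,
by the continuous mapping theorem. \qed

\end{document}
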